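# Kidney Exchange: A Tight Approximation Threshold for Treewidth and Pathwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kidney exchange serves patients through disjoint cycles and altruist-initiated chains in a compatibility graph, subject to upper bounds on their lengths. When these bounds are part of the input, maximizing the number of transplants is W[1]-hard parameterized by treewidth, and even by pathwidth. We ask what fraction of the optimum an FPT algorithm can guarantee while respecting the bounds exactly. Assuming FPT ≠ W[1], the answer is one half.

We give a deterministic $1/2$-approximation running in time $2^{2^{O(w)}}n^{O(1)}$ on graphs of treewidth $w$. Every constant ratio above $1/2$ is W[1]-hard parameterized by pathwidth, even without altruistic donors. More generally, we achieve ratio $1/2+\varepsilon$ in time $2^{2^{O(w)}}n^{O(1+\varepsilon w)}$. Under the Exponential Time Hypothesis, this exponent of $n$ is optimal up to a constant factor. The loss is due to long cycles: there is an FPT approximation scheme parameterized by treewidth and the cycle bound together.

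## 1 Introduction

Many patients who need a kidney have a willing donor with whom they are medically incompatible. Exchange programs pool such pairs, so that each donor can give to another pair's patient [Rap86, RSÜ04]. The pool is described by a directed compatibility graph. Transplants are arranged along cycles, or along chains started by altruistic donors. A program caps the length of cycles by $\ell_c$ and that of chains by $\ell_p$, and tries to serve as many patients as possible.

This clearing problem is NP-hard [ABS07], which motivates its study on structured graphs. Maiti and Dey [MD22] showed that it is fixed-parameter tractable (FPT) in treewidth and both caps together. Hébert-Johnson et al. [HLSS24] proved W[1]-hardness for treewidth alone. Banik, Bhore, Dey and Sahu [BBDS25] extended the hardness to pathwidth in two settings: acyclic graphs, which have only chains, and graphs without altruists, which have only cycles.

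The two results of Banik et al. come from nearly the same Bin Packing construction, and both concern whether *every* patient can be served. They leave open whether nearly all of the optimum can be achieved in FPT time. For that question, chains and cycles should behave differently. A chain that exceeds its cap by one arc can be shortened at the cost of one patient, whereas such a cycle is lost entirely. We therefore ask:

> What fraction of the optimal number of transplants can be guaranteed in FPT time, parameterized by treewidth or pathwidth, without exceeding the caps?

To our knowledge, this question has not been studied. We determine the fraction exactly.

### 1.1 Our Contribution

| Parameter | Ratio | Result |
|---|---|---|
| $w$ | $1/2$ | FPT [Theorem 1] |
| $w$ | $1/2+\varepsilon$ | time $2^{2^{O(w)}}n^{O(1+\varepsilon w)}$ [Theorem 1] |
| $\mathrm{pw}$ | $1/2+\varepsilon$, fixed $\varepsilon>0$ | W[1]-hard, even if $\ell_p=0$ [Theorem 2] |
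| $\mathrm{pw}$ | $1/2+\varepsilon$ | needs time $n^{\Omega(\varepsilon\,\mathrm{pw})}$ under ETH [Theorem 3] |
| $w+\ell_c+1/\varepsilon$ | $1-\varepsilon$ | FPT [Theorem 4] |

*Table 1: Our results. Here $n$ is the number of vertices, $w$ the treewidth and $\mathrm{pw}$ the pathwidth. The caps are part of the input.*

Our main result is an algorithm. Its case $\varepsilon=0$ is an FPT $1/2$-approximation.

**Theorem 1.** *There is a deterministic algorithm that, given an instance of* Kidney Exchange *of treewidth $w$ and a rational $\varepsilon\in[0,1/2]$, finds a $(1/2+\varepsilon)$-approximate exchange in time $2^{2^{O(w)}}n^{O(1+\varepsilon w)}$.*

Thus the ratio $\min\{1,\,1/2+C/w\}$ is attainable in FPT time for every constant $C$. The constant cannot be replaced by a growing function.

**Theorem 2.** *Let $g$ be computable, nondecreasing and unbounded. Unless* FPT = W[1]*, no FPT algorithm parameterized by pathwidth approximates* Kidney Exchange *within $\min\{1,\,1/2+g(\mathrm{pw})/\mathrm{pw}\}$. In particular, none achieves a constant ratio above $1/2$. This holds even without altruistic vertices and with all in-degrees and out-degrees at most two.*

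The same reduction shows that the whole trade-off in Theorem 1 has the right exponent under the Exponential Time Hypothesis (ETH).

**Theorem 3.** *Assuming ETH, there is $\gamma>0$ with the following property. For every fixed $\varepsilon\in(0,1/2]$ and integer $w$ with $\gamma\varepsilon w\ge2$,* Kidney Exchange *on graphs of pathwidth at most $w$ has no $(1/2+\varepsilon)$-approximation running in time $O(n^{\gamma\varepsilon w})$.*

Finally, we record that the two settings of Banik et al. do differ under approximation. This statement needs only the standard rounding part of our analysis.

**Theorem 4.** Kidney Exchange *has a $(1-\varepsilon)$-approximation running in time $f(w,\ell_c,\varepsilon)\,n^{O(1)}$ for a computable $f$. In particular, on acyclic graphs it has an FPT approximation scheme parameterized by treewidth.*

The difficulty in Theorem 1 is that rounding controls the size of the error in a cycle's length but not its sign. Every cycle of a rounded solution might be slightly too long. We compress the dynamic programming tables so that they retain *two* perturbed copies of an optimal solution, with nearly every cycle no longer than the original in at least one copy.

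### 1.2 Related Work

Polynomial-time approximations for cycle packing and kidney exchange were studied by Krivelevich et al. [KNS+07] and Biró et al. [BMR09]. Exact algorithms parameterized by the number of patients served appear in [MD22, HLSS24, BBDS25] and in recent work of Tian and Xiao [TX26]. Belmonte et al. [BHK+22] proved W[1]-hardness by pathwidth for packing paths of a prescribed length. Lampis and Vasilakis [LV24] ruled out an FPT approximation scheme by pathwidth for Maximum Node-Disjoint Paths, assuming the Parameterized Inapproximability Hypothesis. Our lower bounds need no gap hypothesis.

The closest algorithmic work is that of Lampis [Lam14], who rounds table entries to powers of $1+\delta$ along a tree decomposition. We use this idea throughout. Dreier, Ganian and Hamm [DGH23] give a general logical framework in which numerical constraints are met approximately. Chu and Lin [CL23] obtain feasible solutions for several covering problems, in part by repairing small violations. An overlong cycle has no comparable repair.

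Our geometric starting point is the theorem of Bárány and Lehel [BL87]; see also Alon et al. [ABK+06]. It says that a finite set in $\mathbb R^k$ is covered by the boxes spanned by pairs from a subset whose size depends only on $k$. We prove the weak algorithmic form that we need. Our addition is a multiscale version that survives the repeated sums and compressions of a dynamic program.

In the lower bound, creating a gap by taking Vandermonde combinations of equations is a known device [AK95, ABSS97]. So are grids of crossing routes [GKR+03]. We run the two families of routes in opposite directions, which keeps the construction sound when half of the cycles are absent.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$ and $[k]_0=\{0,\dots,k\}$. Absolute values of vectors and inequalities between vectors are coordinatewise.

A compatibility graph is a loopless digraph $\mathcal G=(\mathcal V,\mathcal A)$ on $n\ge2$ vertices, with a set $\mathcal B\subseteq\mathcal V$ of altruistic vertices that no arc enters. A *chain* is a directed path starting in $\mathcal B$. The length $|P|$ of a path or cycle $P$ is its number of arcs.

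**Definition 1** (Kidney Exchange)**.** Given $(\mathcal G,\mathcal B,\ell_p,\ell_c)$, an *exchange* is a vertex-disjoint collection of cycles of length at most $\ell_c$ and chains of length at most $\ell_p$. Its value is its total length, which equals the number of patients served. The task is to find an exchange of the maximum value, denoted $\mathrm{OPT}$.

### 2.1 Graph Theoretic Terminologies

A *packing* is a set of arcs in which every vertex has in-degree and out-degree at most one. Its *pieces* are its connected components with at least one arc. There are three *kinds* of pieces:

- A cycle $P$ has value $\operatorname{val}(P)=|P|$ if $|P|\le\ell_c$, and value $0$ otherwise.
- A chain $P$ has value $\min\{|P|,\ell_p\}$.
- A path without an altruistic vertex has value $0$.

Deleting the pieces of value zero and truncating the chains turns a packing into an exchange of the same total value.

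Treewidth and pathwidth refer to the underlying undirected graph; see [CFK+15] for definitions.

**Proposition 1** ([Bod96, BH98])**.** *Given a graph of treewidth $w$, one can compute in time $2^{O(w^3)}n^{O(1)}$ a rooted tree decomposition with height $O(\log n)$, at most two children per node, and bags of size at most $3w+3$.*

### 2.2 Parameterized Complexity

An algorithm is FPT in a parameter $k$ if it runs in time $f(k)n^{O(1)}$ for a computable $f$. An $r$-approximation returns an exchange of value at least $r\cdot\mathrm{OPT}$. ETH asserts that, for some $s>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{sN})$.

**Proposition 2** ([MD22])**.** *An optimal exchange can be found in time $(w\cdot\max\{\ell_p,\ell_c,2\})^{O(w)}n^{O(1)}$, and hence in time $n^{O(w+1)}$.*

## 3 A Deterministic FPT Approximation Parameterized by Treewidth

The algorithm has three ingredients. We first show that every point of a set can be bracketed, at many separated scales, by points of a small subset. We then use these brackets to compress tables. Finally, we apply the compression at every node of a tree decomposition.

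Fix $\delta\in(0,1)$ with $1/\delta$ an integer. For an integer $x$, put $\langle x\rangle=0$ if $x=0$, and $\langle x\rangle=(\operatorname{sign}x,\lfloor\log_{1+\delta}|x|\rfloor)$ otherwise. Apply this coordinatewise to vectors. Then

$$\langle x\rangle=\langle y\rangle\quad\Longrightarrow\quad |x-y|\le\delta|x|\ \text{ and }\ |x-y|\le\delta|y|. \tag{1}$$

On $[-n,n]$ the rounding takes at most $L=3+2\lceil\log_{1+\delta}n\rceil$ values, each on an interval.

### 3.1 Ladders

For $p,q\in\mathbb Z^k$, let $\operatorname{box}(p,q)$ be the smallest closed axis-parallel box containing both points.

**Lemma 1.** *Given $S\subseteq[n]_0^k$, one can compute in polynomial time a set $R\subseteq S$ of size $L^{2^{O(k)}}$ such that every $x\in S$ lies in $\operatorname{box}(p,q)$ for some $p,q\in R$.*

*Proof.* Every sequence of $r^2+1$ reals has a weakly monotone subsequence of length $r+1$ [ES35]. Apply this once per coordinate. It follows that among any $\mu=2^{2^k}+1$ points there are three, one of which lies in the box of the other two.

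By averaging, at least a $1/\binom\mu3$ fraction of the triples in a set $Z$ with $|Z|\ge\mu$ have this property. Hence the box of some pair from $Z$ contains at least
$$2+\frac{|Z|-2}{3\binom\mu3}\ge\frac{|Z|}{\mu^3}$$
points of $Z$.

Start with $Z=S$. Repeatedly add the best pair to $R$ and delete its box from $Z$. After at most $\mu^3\ln|S|+1$ rounds, fewer than $\mu$ points remain, and we add them to $R$. The size bound follows from $\ln|S|\le kL$. ∎

**Definition 2** (Ladder)**.** A *ladder* of height $H$ and *type* $\sigma\in\{-1,1\}^k$ is a family of vectors $u(-H),\dots,u(H)\in\mathbb Z^k$ such that:

- **(L1)** for each $j\in[k]$, we have $\sigma_j\,u(i)_j\ge0$ if $i\ge0$, and $\sigma_j\,u(i)_j\le0$ if $i<0$;
- **(L2)** $|u(i)|\le\delta\,|u(i')|$ whenever $|i|<|i'|$.

For $h\ge1$, the vectors $u(h)$ and $u(-h)$ have weakly opposite signs in every coordinate, although their magnitudes may be very different. Adding ladders of the same type causes no cancellation, so the sum is again a ladder of that type.

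**Lemma 2.** *Given $S\subseteq[n]_0^k$ and $H\ge1$, one can compute a set $R\subseteq S$ of size $L^{2^{O(k)}H}$ with the following property. For every $x\in S$ there is a ladder $u$ of height $H$ such that $x+u(i)\in R$ for all $i$. The running time is polynomial in $|S|$, $2^k$, $H$ and $L$.*

*Proof.* We use a recursion with $N=2^k(H+1)$ levels, starting from $S$. On a set $Z$, compute the subset $R(Z)$ given by Lemma 1. Partition the points $x\in Z$ according to the tuple $(\langle p-x\rangle)_{p\in R(Z)}$, and recurse on each part. Output the union of all the sets $R(Z)$.

Fix a coordinate $j$. As $x_j$ runs through $[n]_0$, each $\langle p_j-x_j\rangle$ changes fewer than $L$ times. So $Z$ has at most $(L|R(Z)|)^k=L^{2^{O(k)}}$ parts, which gives the size bound. The sets on any one level are disjoint, which gives the time bound.

Fix $x\in S$, and let $Z_1\supseteq\dots\supseteq Z_N$ be the sets containing it. Choose $p^r,q^r\in R(Z_r)$ with $x\in\operatorname{box}(p^r,q^r)$. There is a sign vector $\sigma^r$ with
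$$\sigma^r_j(p^r_j-x_j)\ge0\ge\sigma^r_j(q^r_j-x_j)\qquad\text{for all }j.$$
By the pigeonhole principle, some indices $r_0>r_1>\dots>r_H$ have the same sign vector. Put $u(i)=p^{r_i}-x$ for $i\ge0$, and $u(-i)=q^{r_i}-x$ for $i\ge1$. This gives (L1).

If $r<s$, $p\in R(Z_r)$ and $y\in Z_s$, then $\langle p-y\rangle=\langle p-x\rangle$. By (1), $|y-x|\le\delta|p-x|$. This gives (L2). ∎

Ladders of different types can cancel. The next lemma shows that, at random levels, one of them almost always decides the sign of the sum.

**Lemma 3.** *Let $U_1,\dots,U_T$ be one-dimensional ladders of height $H$, and suppose that $\delta\le1/(3T)$. Let $h_1,\dots,h_T$ be pairwise independent and uniform in $[H]$. With probability at least $1-T^2/H$, there is $s\in\{-1,1\}$ such that*
$$\sum_{r=1}^T U_r(sh_r)\le-\frac12\sum_{r=1}^T|U_r(sh_r)|.$$

*Proof.* Let $\mathrm{lo}_r(h)$ and $\mathrm{hi}_r(h)$ be the smaller and the larger of $|U_r(h)|$ and $|U_r(-h)|$. Say that $(r,h)$ *dominates* $(r',h')$ if $\mathrm{hi}_{r'}(h')\le\delta\,\mathrm{lo}_r(h)$. For fixed $r\ne r'$, call $(h,h')$ *bad* if neither of $(r,h)$ and $(r',h')$ dominates the other.

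Two bad pairs $(a,a')$ and $(b,b')$ cannot satisfy $a<b$ and $a'>b'$. Otherwise badness and (L2) would give
$$\mathrm{hi}_r(a)>\delta\,\mathrm{lo}_{r'}(a')\ge\mathrm{hi}_{r'}(b')>\delta\,\mathrm{lo}_r(b)\ge\mathrm{hi}_r(a).$$
Thus distinct bad pairs have distinct sums, and there are fewer than $2H$ of them. By a union bound, with probability at least $1-T^2/H$ no pair $(h_r,h_{r'})$ is bad.

Assume this event, and choose $r$ maximizing $\mathrm{hi}_r(h_r)$. If the maximum is zero, both sides of the claimed inequality vanish. Otherwise $(r,h_r)$ is dominated by no other $(r',h_{r'})$, so it dominates them all. By (L1), we can choose $s$ with $U_r(sh_r)=-a\le0$. The remaining terms have total absolute value at most $T\delta a\le a/3$. The sum is therefore at most $-2a/3$, while the sum of absolute values is at most $4a/3$. ∎

### 3.2 Compressing a Table

Lemma 3 requires the ladders to be fixed before the levels are chosen. In a dynamic program, however, a perturbation at one node changes the point that must be bracketed at its parent. We handle this by following all random choices at once and moving the resulting tuple of solutions along a single ladder.

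**Lemma 4.** *Let $\mathcal C$ be a finite set. Suppose each $F\in\mathcal C$ has a vector $v(F)\in[n]_0^k$ and a label $\lambda(F)$ from a set of at most $L^{k+1}$ labels. Given $m,H\ge1$, one can compute $\mathcal R\subseteq\mathcal C$ of size $L^{2^{O(k)}(m+H)}$, in time $L^{2^{O(k)}(m+H)}|\mathcal C|^{O(1)}$, with the following property.*

*For all $E_0,\dots,E_m\in\mathcal C$ there is a ladder $u$ of height $H$ such that, for every $s\in[m]_0$ and $i\in\{-H,\dots,H\}$, some $F\in\mathcal R$ satisfies*
$$\lambda(F)=\lambda(E_s)\qquad\text{and}\qquad|v(F)-v(E_s)-u(i)|\le\delta\,|v(E_s)-v(E_0)|. \tag{2}$$

*Proof.* A *shape* is a sequence $\theta=(\theta_0,\dots,\theta_m)$ in which each entry consists of a rounded vector and a label. There are at most $L^{(2k+1)(m+1)}$ shapes.

Let $S_\theta$ be the set of points $z\in v(\mathcal C)$ such that, for every $s$, some $W\in\mathcal C$ satisfies
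$$(\langle v(W)-z\rangle,\lambda(W))=\theta_s.$$
Fix one such witness $W(\theta,z,s)$. Apply Lemma 2 to $S_\theta$ to obtain $R_\theta$. Let $\mathcal R$ consist of the witnesses $W(\theta,z,s)$ over all shapes $\theta$, all $z\in R_\theta$ and all $s$. The size and time bounds follow.

Given $E_0,\dots,E_m$, put $z=v(E_0)$ and $\theta_s=(\langle v(E_s)-z\rangle,\lambda(E_s))$. Then $z\in S_\theta$, so there is a ladder $u$ with $z+u(i)\in R_\theta$ for all $i$. Take $F=W(\theta,z+u(i),s)$. It has the required label, and
$$\langle v(F)-z-u(i)\rangle=\langle v(E_s)-z\rangle.$$
Now (1) gives (2). ∎

### 3.3 Dynamic Programming Formulation

Take the decomposition from Proposition 1 and add a new root with an empty bag. Write $X_t$ for the bag at node $t$, and put $k=3w+3$. Let $\operatorname{ht}(t)$ be the height of $t$, where leaves have height one, and let $D=O(\log n)$ be the height of the root.

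The algorithm has two settings: an integer $c\in[k]_0$, and an accuracy $\eta$ such that $1/\eta\ge2$ is an integer. Choose a prime $H$ with $4^k/\eta\le H\le2\cdot4^k/\eta$, and put
$$m=2H^2,\qquad\delta=\frac{\eta}{8\cdot2^kD},\qquad\rho=(1+\delta)^D.$$
These choices ensure that
$$\delta\le\frac1{3\cdot2^k},\qquad4\delta D\le\frac12,\qquad\rho\le1+\eta,\qquad\rho^{-2}\ge1-\eta. \tag{3}$$

Assign each arc to one node whose bag contains both of its ends. Let $\mathcal A_t$ be the set of arcs assigned to the subtree rooted at $t$. A *partial solution* at $t$ is a packing $F\subseteq\mathcal A_t$. A piece of $F$ is *open* if it meets $X_t$, and *closed* otherwise. The *profit* $\pi(F)$ is the total value of the closed pieces.

The *trace* of $F$ records the in-degree and out-degree of each vertex of $X_t$. For each open piece, it also records its kind and its set of vertices in $X_t$. There are $k^{O(k)}$ traces. In two partial solutions with the same trace, open pieces *correspond* if they have the same vertices in $X_t$.

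Below, $t_1,t_2$ denote the children of $t$, and terms for missing children are omitted.

**Lemma 5.** *Let $F_0$ be a set of arcs assigned to $t$. For $i=1,2$, let $F_i,F_i'$ be partial solutions at $t_i$ with the same trace. If $F=F_0\cup F_1\cup F_2$ is a packing, then $F'=F_0\cup F_1'\cup F_2'$ is a packing with the same trace. The open pieces of $F'$ arise from those of $F$ by replacing pieces of $F_i$ with the corresponding pieces of $F_i'$.*

*Proof.* Consider an end of an arc in $\mathcal A_{t_i}$. If it lies in $X_t$ or on an arc outside $\mathcal A_{t_i}$, then it belongs to $X_{t_i}\cap X_t$. So closed pieces take no part in the gluing. The set $F_0$ and the two traces determine all degrees in $X_t$, and they determine which open pieces and arcs are joined.

They also determine the kinds. A resulting piece is a chain exactly when one of its constituents contains an altruist. It is a cycle exactly when it has equally many vertices and arcs. The difference between these two numbers depends only on the kinds of the constituents and their overlaps. ∎

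A coloring $\chi:X_t\to[k]$ *fits* a trace if the bag vertices of each open piece share one color. For $F$ with that trace, let $v_\chi(F)_j$ be the total length of its open pieces of color $j$, and let
$$\lambda_\chi(F)=(\langle v_\chi(F)\rangle,\langle\pi(F)\rangle).$$

**Algorithm.** Compute a table $\mathcal R_t$ of partial solutions at each node, from the leaves upward.

1. Form all *candidates*. These are the packings $F_0\cup F_1\cup F_2$, where $F_0$ is a set of arcs assigned to $t$ and $F_i\in\mathcal R_{t_i}$.
2. For each trace, each coloring $\chi$ that fits it, and each $e\in[n]_0^c$, form a *class*. It consists of the candidates with that trace whose vector $v_\chi$ has $e$ as its first $c$ coordinates.
3. Apply Lemma 4 to each class, using $v_\chi$, $\lambda_\chi$, $m$ and $H$. Let $\mathcal R_t$ be the union of the outputs.

At the root, choose a stored packing of maximum profit and turn it into an exchange. The output is feasible, and its value equals that profit.

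### 3.4 Approximation Guarantee

Fix an exchange $F^*$ that serves $N_p$ patients in chains and $N_c$ patients in cycles. A piece $P$ of $F^*$ is *alive* at $t$ if it meets $X_t$. The nodes where $P$ is alive form a subtree. We call its highest node $\operatorname{top}(P)$; this is never the root.

At most $k$ pieces are alive at any node. Process the pieces in order of increasing depth of their top nodes. An earlier piece that is ever alive together with $P$ is alive at $\operatorname{top}(P)$. We can therefore greedily choose colors $\chi(P)\in[k]$ so that pieces alive at the same node have different colors. Rename the colors so that the cycles with colors in $[c]$ have total length at least $(c/k)N_c$.

At node $t$, give each bag vertex the color of its piece, or an arbitrary color if it lies on none. This coloring $\chi_t$ fits the trace of $F_t^*=F^*\cap\mathcal A_t$. For $F$ with that trace and $P$ alive at $t$, write
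$$\operatorname{len}_{t,P}(F)=v_{\chi_t}(F)_{\chi(P)}.$$
If $t=\operatorname{top}(P)$, then all arcs of $P$ lie in $\mathcal A_t$. In that case $F$ has a single piece corresponding to $P$. It has the same kind as $P$, and its length is $\operatorname{len}_{t,P}(F)$.

Identify the $2^k$ ladder types with distinct residues modulo $H$. Let $\mathcal H$ be the family of the $H^2$ maps $\sigma\mapsto a+b\sigma \bmod H$, with values represented in $[H]$. A uniformly random member of $\mathcal H$ has uniform, pairwise independent values. Define the set of *scenarios*
$$\Omega=\{0\}\cup\{h,-h:h\in\mathcal H\}.$$
It consists of $m+1$ maps from types to $\{-H,\dots,H\}$, where $0$ is the zero map.

We will choose a ladder $u_t$, of some type $\sigma_t$, at every node. For $P$ alive at $t$, put
$$S^\omega_{t,P}=\sum_s u_s(\omega(\sigma_s))_{\chi(P)},\qquad M^\omega_{t,P}=\sum_s\bigl|u_s(\omega(\sigma_s))_{\chi(P)}\bigr|.$$
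Both sums range over the nodes $s$ in the subtree rooted at $t$ at which $P$ is alive.

**Lemma 6.** *One can choose the ladders $u_t$, and partial solutions $F_t^\omega\in\mathcal R_t$ with the trace of $F_t^*$, so that the following holds for all nodes $t$ and scenarios $\omega$. For $P$ alive at $t$, write $x=\operatorname{len}_{t,P}(F_t^*)$ and $y^\omega=\operatorname{len}_{t,P}(F_t^\omega)$.*

- **(a)** *$(1+\delta)^{-\operatorname{ht}(t)}x\le y^\omega\le(1+\delta)^{\operatorname{ht}(t)}x$. If $\chi(P)\le c$, then $y^\omega=x$.*
- **(b)** *$|y^\omega-x-S^\omega_{t,P}|\le4\delta\operatorname{ht}(t)\,M^\omega_{t,P}$.*
- **(c)** *$\pi(F_t^\omega)\ge(1+\delta)^{-\operatorname{ht}(t)}\sum_Q\operatorname{val}(Q^\omega)$. The sum is over the pieces $Q$ of $F^*$ whose top node is a proper descendant of $t$, and $Q^\omega$ is the piece of $F^\omega_{\operatorname{top}(Q)}$ corresponding to $Q$.*

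*Proof.* We use induction from the leaves. Let $F_0$ consist of the arcs of $F^*$ assigned to $t$, and put
$$E^\omega=F_0\cup F^\omega_{t_1}\cup F^\omega_{t_2}.$$
By Lemma 5, each $E^\omega$ is a candidate with the trace of $F_t^*$.

*Before compression.* Let $P$ be alive at $t$. Every piece of $F_t^*$ contained in $P$ is open. Indeed, a closed one would touch no arc outside $\mathcal A_t$ and so would be all of $P$, which meets $X_t$. Lemma 5 therefore gives
$$\hat y^\omega:=\operatorname{len}_{t,P}(E^\omega)=|F_0\cap P|+\sum_{i:\ P\text{ alive at }t_i}\operatorname{len}_{t_i,P}(F^\omega_{t_i}).$$
The same identity holds for $x$, with $F^*_{t_i}$ in place of $F^\omega_{t_i}$.

The closed pieces of the children remain closed in $E^\omega$. If $\operatorname{top}(Q)$ is a child of $t$, then $Q^\omega$ avoids $X_t$ and becomes a further closed piece of $E^\omega$.

Let $\hat S^\omega$ and $\hat M^\omega$ be the sums defining $S^\omega_{t,P}$ and $M^\omega_{t,P}$ without the term $s=t$. Adding the inductive bounds shows that $E^\omega$ satisfies (a) and (c) with $\operatorname{ht}(t)-1$ in place of $\operatorname{ht}(t)$, and that
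$$|\hat y^\omega-x-\hat S^\omega|\le4\delta(\operatorname{ht}(t)-1)\hat M^\omega. \tag{4}$$
At a leaf these statements hold because $E^\omega=F_t^*$.

*Compression.* The first $c$ coordinates of $v_{\chi_t}(E^\omega)$ do not depend on $\omega$. This follows from (a), together with the fact that a color with no alive piece has coordinate zero. So all the $E^\omega$ lie in one class.

Apply Lemma 4 to this tuple, with $E^0$ in the role of $E_0$. Let $u_t$ be the resulting ladder and $\sigma_t$ its type. Let $F_t^\omega$ be the element provided for $E^\omega$ and the index $i=\omega(\sigma_t)$. It has the same class and label as $E^\omega$. By (1), this proves (a) and (c).

It remains to prove (b). By (L2), $|u_s(0)|\le|u_s(i)|$ for every $i$, so $\hat M^0\le\hat M^\omega$. By (3) and (4), $|\hat y^\omega-x|\le2\hat M^\omega$ in every scenario. Hence $|\hat y^\omega-\hat y^0|\le4\hat M^\omega$, and (2) gives
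$$\bigl|y^\omega-\hat y^\omega-u_t(\omega(\sigma_t))_{\chi(P)}\bigr|\le4\delta\hat M^\omega.$$
Adding this to (4) and using $\hat M^\omega\le M^\omega_{t,P}$ proves (b). ∎

**Lemma 7.** *The output has value at least*
$$(1-2\eta)\left(N_p+\Bigl(\frac12+\frac c{2k}\Bigr)N_c\right).$$
*If $\ell_c<1/\eta$, it has value at least $(1-\eta)(N_p+N_c)$.*

*Proof.* Choose $\omega$ uniformly from $\Omega\setminus\{0\}$. By Lemma 6(c) at the root, the output has value at least
$$\rho^{-1}\sum_P\mathbb E[\operatorname{val}(P^\omega)].$$
By Lemma 6(a), $|P|/\rho\le|P^\omega|\le\rho|P|$. So every chain satisfies $\operatorname{val}(P^\omega)\ge|P|/\rho$. Every cycle with a color in $[c]$ satisfies $\operatorname{val}(P^\omega)=|P|$.

Let $P$ be any other cycle, and put $t=\operatorname{top}(P)$. For each type $\sigma$, define
$$U_\sigma(i)=\sum_{s:\ P\text{ alive at }s,\ \sigma_s=\sigma}u_s(i)_{\chi(P)}.$$
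There is no cancellation in this sum. Thus $U_\sigma$ is a one-dimensional ladder, independent of $\omega$, and
$$S^\omega_{t,P}=\sum_\sigma U_\sigma(\omega(\sigma)),\qquad M^\omega_{t,P}=\sum_\sigma|U_\sigma(\omega(\sigma))|.$$

Apply Lemma 3 with $T=2^k$. For at least a $1-\eta$ fraction of the maps $h\in\mathcal H$, some $\omega\in\{h,-h\}$ satisfies $S^\omega_{t,P}\le-M^\omega_{t,P}/2$. For that scenario, Lemma 6(b) and (3) give
$$|P^\omega|\le|P|+S^\omega_{t,P}+\tfrac12M^\omega_{t,P}\le|P|\le\ell_c.$$
It follows that $\mathbb E[\operatorname{val}(P^\omega)]\ge(1-\eta)|P|/(2\rho)$.

The cycles with colors in $[c]$ have total length at least $(c/k)N_c$. Summing over all pieces and using $\rho^{-2}\ge1-\eta$ proves the first bound.

If $\ell_c<1/\eta$, every cycle satisfies $|P^\omega|\le(1+\eta)|P|<|P|+1$. All cycles then remain feasible in every scenario, which proves the second bound. ∎

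### 3.5 Run Time Analysis

Each node has $k^{O(k)}(n+1)^c$ classes. By Lemma 4, each class contributes at most $L^\kappa$ table entries, where $\kappa=2^{O(k)}/\eta^2$. The number of candidates is at most $2^{k^2}$ times the product of the children's table sizes. So the total time, apart from computing the decomposition, is $L^{O(\kappa)}n^{O(c+1)}$.

We have $L=O(2^k\eta^{-1}\log^2n)$ and $\kappa\log L\le\kappa^2+\log^2L$. Since $2^{O((\log\log n)^2)}=O(n)$, the whole algorithm runs in time
$$2^{2^{O(w)}/\eta^4}\,n^{O(c+1)}. \tag{5}$$
It is deterministic, as the random scenario appears only in the analysis.

*Proof of Theorem 1.* Put $c=\lceil2\varepsilon k\rceil+1$ and $\eta=1/(4k)$. If $c>k$, then $2\varepsilon k>k-1$, and Proposition 2 finds an optimal exchange in time $n^{O(1+\varepsilon w)}$.

Otherwise run the algorithm above. By Lemma 7 applied to an optimal exchange, its ratio is at least
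$$\Bigl(1-\frac1{2k}\Bigr)\Bigl(\frac12+\frac c{2k}\Bigr)\ge\frac12+\frac{c-1}{2k}\ge\frac12+\varepsilon.$$
The running time follows from (5). ∎

*Proof of Theorem 4.* Take $c=0$, and let $1/\eta$ be the least integer greater than $\max\{1,\ell_c,1/\varepsilon\}$. Apply the second part of Lemma 7 and (5). On an acyclic graph we may first set $\ell_c=0$. ∎

## 4 W[1]-hardness Beyond One Half Parameterized by Pathwidth

The reduction has two steps. We first build $2K$ inequalities of which either all, or barely more than half, can be satisfied. We then represent each inequality by a long cycle.

### 4.1 Reduction from Equations to Inequalities

**Definition 3** (Multidimensional Subset Sum)**.** Given $A\in\mathbb Z_{\ge0}^{d\times N}$ and $b\in\mathbb Z_{\ge0}^d$ in unary, decide whether $Az=b$ for some $z\in\{0,1\}^N$.

The following fact is known; see [GOR21]. We include its short proof.

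**Proposition 3.** Multidimensional Subset Sum *is W[1]-hard parameterized by $d$.*

*Proof.* We reduce from Multicolored Clique [CFK+15], with classes $V_1,\dots,V_r$ and vertices numbered $1,\dots,\nu$. Introduce a variable for every vertex and edge. Use $r+\binom r2$ equations to select one vertex from each class and one edge between each two classes.

For every ordered pair $i\ne j$, add the equation
$$\sum_{v\in V_i}v\,z_v+\sum_e(\nu-e_i)\,z_e=\nu.$$
Here $e$ ranges over the edges between $V_i$ and $V_j$, and $e_i$ is the end of $e$ in $V_i$. This equation holds exactly when the selected edge contains the selected vertex of $V_i$. ∎

**Construction.** Let $(A,b)$ be an instance and let $K\ge d$. We may assume that $N\ge1$ and $b\le A\mathbf 1$, since otherwise the instance is trivial. Let $A_r$ be row $r$ of $A$. For $j\in[K]$, put
$$a_j=\sum_{r=1}^dj^{r-1}A_r,\qquad\beta_j=\sum_{r=1}^dj^{r-1}b_r,\qquad\alpha_j=\sum_{i=1}^Na_{j,i}.$$
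Then $a_j\ge0$ and $0\le\beta_j\le\alpha_j$. Consider the $2K$ inequalities
$$a_j\cdot z\ge\beta_j,\qquad a_j\cdot z\le\beta_j\qquad(j\in[K]). \tag{6}$$

**Lemma 8.** *If $Az=b$, then $z$ satisfies all the inequalities in (6). Otherwise it satisfies at most $K+d-1$ of them.*

*Proof.* Both inequalities of index $j$ hold exactly when $j$ is a root of $\sum_r(A_r\cdot z-b_r)X^{r-1}$. This polynomial is zero if $Az=b$, and has at most $d-1$ roots otherwise. ∎

### 4.2 Reduction from Inequalities to Kidney Exchange

**Construction.** Put
$$\alpha=\max_j\alpha_j,\qquad\Lambda=(N+1)(K+\alpha)+1,\qquad\ell=4KN\Lambda+1.$$
We describe a digraph with positive integer arc lengths. The graph $\mathcal G$ is obtained by replacing each arc with a directed path of that length. We set $\mathcal B=\emptyset$, $\ell_p=0$ and $\ell_c=\ell$.

- For $j\in[K]$ and $i\in[N]_0$, create *junctions* $p_{j,i}$ and $q_{j,i}$. We call $i$ their *position*.
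- For $i\in[N]$, create a *grid* of vertices $v_i(j,j')$, with $j,j'\in[K]$.
- *Forward lane $j$* joins $p_{j,i-1}$ to $p_{j,i}$, for each $i\in[N]$, in two ways. One is a *bypass* arc of length $\Lambda$. The other is a *shortcut* along row $j$:
$$p_{j,i-1}\to v_i(j,1)\to\dots\to v_i(j,K)\to p_{j,i}.$$
- *Backward lane $j$* joins $q_{j,i}$ to $q_{j,i-1}$, for each $i\in[N]$, by a bypass of length $\Lambda$ and by a shortcut along column $j$:
$$q_{j,i}\to v_i(1,j)\to\dots\to v_i(K,j)\to q_{j,i-1}.$$
- In both shortcuts, the first $K$ arcs have length one and the last has length $\Lambda-K-a_{j,i}$. The total is $\Lambda-a_{j,i}$.
- Forward lane $j$ has a *return arc* $p_{j,N}\to p_{j,0}$ of length $\ell-N\Lambda+\beta_j$. Backward lane $j$ has a return arc $q_{j,0}\to q_{j,N}$ of length $\ell-N\Lambda+\alpha_j-\beta_j$.

All in-degrees and out-degrees are at most two.

A *lane cycle* follows a single lane, taking the bypass or the shortcut for each $i$, and then takes the lane's return arc. If $I\subseteq[N]$ is its set of shortcuts, its length is
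$$\ell+\beta_j-\sum_{i\in I}a_{j,i}\quad\text{(forward)},\qquad\quad\ell-\beta_j+\sum_{i\notin I}a_{j,i}\quad\text{(backward)}. \tag{7}$$

An approximate solution may leave many lanes empty. The next lemma shows that the remaining long cycles cannot exploit them.

**Lemma 9.** *Every cycle of length at most $\ell$ that uses a return arc is a lane cycle.*

*Proof.* Each return arc has length at least $\ell-N\Lambda>\ell/2$. So the cycle uses exactly one, and the rest of it is a path of length at most $N\Lambda$.

Split this path into *steps* between consecutive junctions. Each step has length at least $\Lambda-K-\alpha$. Since $(N+1)(\Lambda-K-\alpha)>N\Lambda$, there are at most $N$ steps.

A step between two $p$-junctions increases the position by one. A step between two $q$-junctions decreases it by one. Every other step preserves it.

Suppose that the return arc belongs to forward lane $j$. The path goes from position $0$ to position $N$ in at most $N$ steps, so all its junctions are $p$-junctions. No arc within a grid decreases the row index, so the lane index never decreases. The path begins and ends in lane $j$. It therefore stays in that lane, and follows row $j$ in every grid that it enters.

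For a backward lane, use the same argument with columns and decreasing positions. ∎

**Lemma 10.** *If $(A,b)$ is a yes-instance, then $\mathrm{OPT}\ge2K\ell$. If it is a no-instance, then $\mathrm{OPT}<(K+d)\ell$.*

*Proof.* In one direction, suppose that $Az=b$. Let every forward lane use the shortcuts with $z_i=1$, and let every backward lane use those with $z_i=0$. Each grid is traversed only along rows or only along columns, so the $2K$ lane cycles are disjoint. By (7), each has length exactly $\ell$.

In the other direction, consider any exchange in a no-instance. Set $z_i=1$ if one of its forward lane cycles uses grid $i$, and $z_i=0$ otherwise. Every row meets every column, so its backward lane cycles use only grids with $z_i=0$.

The coefficients $a_{j,i}$ are nonnegative. By (7), a cycle of the exchange in forward lane $j$ implies $a_j\cdot z\ge\beta_j$. Likewise, one in backward lane $j$ implies $a_j\cdot z\le\beta_j$. Each lane carries at most one lane cycle, so Lemma 8 allows at most $K+d-1$ lane cycles.

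By Lemma 9, all other cycles of the exchange avoid the return arcs. Their total length is at most that of all non-return arcs, which is at most $4KN\Lambda<\ell$. The value of the exchange is therefore less than $(K+d)\ell$. ∎

Consequently, any approximation with ratio at least $\frac12+\frac d{2K}$ decides $(A,b)$.

**Complexity.** Let $A_{\max}$ be the largest entry of $A$. Then $\alpha\le dK^dNA_{\max}$, and
$$n\le(2K+1)\ell\le(2K)^{O(d)}N^3(A_{\max}+1). \tag{8}$$
Given the coefficients, the graph can be written down in time $O(n^2)$.

To bound the pathwidth, go through the grids in order, and through the rows of each grid in order. At row $j$ of grid $i$, take the bag consisting of all junctions at positions $0$, $i-1$ and $i$, together with row $j$ and, if it exists, row $j+1$. This is a path decomposition of the unsubdivided graph with bags of size at most $8K$. To accommodate a subdivided arc, insert copies of a bag containing its ends, each extended by at most two consecutive subdivision vertices. Since $\mathcal G$ also contains a $K\times K$ grid,
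$$K\le\mathrm{pw}(\mathcal G)\le8K+1\le9K. \tag{9}$$

*Proof of Theorem 2.* Given an instance with $d$ equations, compute the least $K\ge d$ with $g(K)\ge5d$, and construct $\mathcal G$. By (9),
$$\frac{g(\mathrm{pw})}{\mathrm{pw}}\ge\frac{5d}{9K}\ge\frac d{2K}.$$
Also $\frac12+\frac d{2K}\le1$. So the assumed approximation decides $(A,b)$. By (8) and (9), it does so in FPT time parameterized by $d$. Proposition 3 then gives FPT = W[1]. For a constant ratio above $1/2$, take $g(x)=\varepsilon x$ with a sufficiently small rational $\varepsilon>0$. ∎

*Proof of Theorem 3.* Positive 1-in-3-SAT asks for a Boolean solution of $m$ equations of the form $z_u+z_v+z_{v'}=1$, in $N\le3m$ variables. Under ETH it has no $O(2^{sm})$-time algorithm for some $s>0$. This follows from sparsification [IPZ01] and the standard linear-size reduction from 3-SAT [Sch78]. Put $\gamma=\min\{s/19,1/9\}$.

Fix $\varepsilon$ and $w$ with $\gamma\varepsilon w\ge2$, so that $\varepsilon w\ge18$. Put $K=\lfloor w/9\rfloor$ and $d=\lfloor2\varepsilon K\rfloor$. Then
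$$d\le K,\qquad\frac d{2K}\le\varepsilon,\qquad d\ge\frac{2\varepsilon w}9-2\ge\frac{\varepsilon w}9.$$

Split the $m$ equations into $d$ groups of size at most $\lceil m/d\rceil$. Within each group, multiply the equations by $1,4,4^2,\dots$ and add them. Each original left side lies in $\{0,1,2,3\}$, so the resulting $d$ equations are equivalent to the original system. Their coefficients are below $4^{\lceil m/d\rceil}$.

By (8) and (9), our construction gives a graph of pathwidth at most $w$ with $n=O(m^34^{m/d})$ vertices, where the constant depends on $w$. A $(1/2+\varepsilon)$-approximation running in time $O(n^{\gamma\varepsilon w})$ would then decide the system in total time
$$m^{O(1)}2^{2\gamma\varepsilon wm/d}\le m^{O(1)}2^{18\gamma m}=O(2^{sm}).$$
This contradicts ETH. ∎

## 5 Conclusion

Assuming FPT ≠ W[1], the best constant FPT approximation ratio for Kidney Exchange is exactly $1/2$, for both treewidth and pathwidth. Under ETH, the best exponent of $n$ for ratio $1/2+\varepsilon$ is $\Theta(1+\varepsilon w)$. Chains alone admit an approximation scheme, so the two settings that Banik et al. found equally hard for exact algorithms separate under approximation.

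These results concern the general model in which the caps are part of the input. Our hard instances have cycles far longer than those used in practice, and Theorem 4 shows that an unbounded cycle cap is necessary for such hardness.

Several questions remain. We do not know whether the doubly exponential dependence on treewidth is needed for ratio $1/2$. Our reduction relies on many crossing routes and many directed cycles. Better ratios may therefore be possible on planar graphs, or when the directed feedback vertex number is an additional parameter.
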